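# RANDOMIZED PIVOT SKIPPING AND THE SHARP ERROR EXPONENT OF RANDOMLY PIVOTED CHOLESKY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of Cholesky factorization with skipped pivots assume that the accepted pivots indicate the conditioning of the accepted submatrix. We determine how far randomization can justify this assumption, in exact arithmetic. When candidates and thresholds are both random, pivot skipping becomes the randomly pivoted Cholesky algorithm. For every positive semidefinite matrix with eigenvalue ratio $\lambda_1/\lambda_k\le\kappa$, we prove that exactly $k$ pivots give, with high probability, a trace error at most $k^{(1+o(1))(1+\ln\kappa)}$ times that of the best rank-$k$ approximation. The general bound previously known was $2^k$. For $1+\ln\kappa=k^{o(1)}$ the exponent is sharp, including its constant, and it cannot be lowered by any rule that never favors a smaller pivot over a larger one. For unrestricted $\kappa$, the factor can be $2^{\Omega(k/\ln k)}$ with high probability. We also give upper and lower bounds on the conditioning of the accepted submatrix, for random and for fixed thresholds.

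**Key words.** Cholesky factorization, pivot skipping, randomized pivoting, rank-revealing factorization

**AMS subject classifications.** 65F05, 65F55, 68W20

## 1. Introduction.

Interior-point codes commonly factor a nearly singular $m\times m$ matrix $M$ in a predetermined order and skip every pivot that does not exceed a threshold $\epsilon$. Wright [13] calls this procedure **modchol** and analyzes its effect on the computed step. With the largest diagonal element scaled to 1, his bounds involve
$$\tau=\|M_{SS}^{-1}\|^{1/2},$$
where $S$ is the set of accepted indices. He assumes in [13, (4.9)] that $\tau\epsilon^{1/2}$ is at most a low power of $m$, and notes that exceptions exist. Indeed, a matrix of Kahan [11] has all pivots in $[1/e,1]$ and yet $\ln\tau\ge(1-o(1))\sqrt m$. Selecting a largest diagonal element at each step does not cure this example.

Such examples rely on a particular pivot order. It is natural to ask whether random choices, made without looking at $M$, would justify the assumption for every matrix. If the candidate index and the threshold are both drawn at random, the accepted pivots have the law of *randomly pivoted Cholesky*, studied by Chen, Epperly, Tropp, and Webber [1]. For $M=A^TA$ this is also randomly pivoted QR, the adaptive sampling method of [4, 5]. The question therefore becomes whether these algorithms reveal the rank.

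Their approximation error is well controlled when the number of pivots sufficiently exceeds the comparison rank; see [1] and Epperly [7]. Divan and Gilles [6] give rates under spectral decay. Revealing the rank, however, requires comparing $k$ pivots with the best approximation of rank exactly $k$. Deshpande and Vempala [5] bounded the expected ratio of these errors by $(k+1)!$, and [1] improved the bound to $2^k$. Colbrook and Stepaniants [2] used strongly graded matrices to show that no polynomial can replace $2^k$. These results on expectations do not determine what happens in a typical run, or on matrices whose leading eigenvalues span a moderate range.

In sections 3 and 4 we show that the worst-case typical ratio, over matrices of any order with $\lambda_1/\lambda_k\le\kappa$, is
$$k^{(1+o(1))(1+\ln\kappa)}.\tag{1.1}$$
The upper bound holds for all $\kappa$, and the lower bound holds when $1+\ln\kappa=k^{o(1)}$. Thus the loss is polynomial for bounded $\kappa$ and is $k^{\Theta(\ln k)}$ when $\kappa$ is a fixed positive power of $k$. The lower bound applies to every rule that never favors a smaller pivot over a larger one, so random pivoting has the best exponent in this class.

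Section 5 returns to Wright's assumption. With random thresholds and $m^{-O(1)}\le\epsilon\le1/2$, the worst-case typical value of $\tau$ is $m^{\Theta(\ln m)}$. Randomizing only the order gives the same answer for constant $\epsilon\le 1/2$, but permits $\ln\tau=\Omega(m^{1/4})$ when $\epsilon\le m^{-6}$.

Our first one-step inequality refines the error-doubling argument of [1], replacing the factor 2 by one plus the reciprocal of the residual's effective rank. The main task is to bound the sum of these reciprocals. For comparison, volume sampling [4] and adaptive randomized pivoting on the leading eigenvectors [3] achieve expected ratio at most $k+1$, and the exchanges of Gu and Eisenstat [9] give polynomial rank-revealing bounds. Those methods use more than the current diagonal. Theorem 4.5 is similar in spirit to an instability result of Shah and Urschel [12] for randomized partial pivoting, which we cite from memory and do not use.

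**Notation.** Throughout, $M$ is a real symmetric positive semidefinite matrix of order $m$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$; we set $\lambda_{m+1}=0$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $x_+=\max(x,0)$, $H_k=\sum_{i\le k}1/i$, and $\operatorname{tail}_r(R)=\sum_{i>r}\lambda_i(R)$. For $n\ge1$ and $0<\delta\le1/3$, we define
$$\ell(n,\delta)=\ln(n/\delta)+\ln\bigl(1+\ln(n/\delta)\bigr)+6.$$
We use Ville's inequality: a nonnegative supermartingale starting at $z$ ever reaches a level $t>0$ with probability at most $z/t$.

## 2. Random pivoting rules.

Elimination on an index $j$ with $R_{jj}>0$ replaces the residual $R$ by
$$R'=R-Re_je_j^TR/R_{jj}.\tag{2.1}$$
We start from $R_0=M$ and write $R_s$ for the residual after $s$ eliminations. Diagonal elements and eigenvalues never increase. When $\lambda_{k+1}>0$, the error ratio is
$$\rho_k=\operatorname{tr}R_k/\operatorname{tail}_k(M).$$

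ALGORITHM **randchol**.

Set $R\leftarrow M$; $S\leftarrow\emptyset$; $\beta=\max_iM_{ii}$;
**repeat**
  draw $j$ uniformly from $\{1,\dots,m\}$ and $t$ uniformly from $(0,\beta)$;
  **if** $R_{jj}\le t$, skip this candidate;
  **else** apply (2.1) and set $S\leftarrow S\cup\{j\}$.

A skipped index may be drawn again. The next accepted index is $j$ with probability $R_{jj}/\operatorname{tr}R$, so this is a rejection-sampling form of randomly pivoted Cholesky (compare [8]). From now on a *step* means an accepted pivot.

A general rule chooses $j$ with a probability $p_j$ that may depend on $M$, on $k$, and on all earlier steps, with $p_j=0$ when $R_{jj}=0$. We call it *monotone* if
$$R_{ii}>R_{jj}\quad\Longrightarrow\quad p_i\ge p_j.$$
Examples are **randchol**, largest-diagonal pivoting with any tie-breaking, and sampling in proportion to a positive power of the diagonal.

We need two descriptions of a step. First, put
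$$u=R^{1/2}e_j/\sqrt{R_{jj}},\qquad P=I-uu^T.\tag{2.2}$$
Then $\|u\|=1$ and $R'=R^{1/2}PR^{1/2}$, so $R'$ has the same eigenvalues as $PRP$.

Second, let $Y$ be $M_{SS}^{-1}$ padded with zeros to order $m$, and let $Z=I-YM$, with columns $z_j$. Then $R=MZ$, and $-Z$ contains the interpolation matrix $W=M_{SS}^{-1}M_{S\bar S}$ as a submatrix. The formula for a bordered inverse gives
$$Y'=Y+z_jz_j^T/R_{jj},\qquad Z'=Z-z_je_j^TR/R_{jj}.\tag{2.3}$$
Expanding and using $(R^2)_{jj}\le\|R\|R_{jj}$, we obtain
$$\|Z'\|_F^2\le\|Z\|_F^2-2\frac{(Z^TZR)_{jj}}{R_{jj}}+\|R\|\frac{\|z_j\|^2}{R_{jj}}.\tag{2.4}$$

## 3. Upper bounds.

We first show that $\|R\|/\operatorname{tr}R$ controls the damage done by one step.

LEMMA 3.1. *For one step of* **randchol** *from $R\ne0$, and for $1\le r\le m$, the conditional expectations satisfy*
$$\mathsf E\operatorname{tail}_{r-1}(R')\le\Bigl(1+\frac{\|R\|}{\operatorname{tr}R}\Bigr)\operatorname{tail}_r(R),\tag{3.1}$$
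$$\mathsf E\|Z'\|_F^2\le\Bigl(1+\frac{\|R\|}{\operatorname{tr}R}\Bigr)\|Z\|_F^2,\qquad 
\mathsf E\operatorname{tr}(Y'-Y)\le\frac{\|Z\|_F^2}{\operatorname{tr}R}.\tag{3.2}$$

*Proof.* Let $V$ be spanned by $r$ leading eigenvectors of $R$. Write the vector in (2.2) as $u=\alpha v+w$, where $v\in V$ is a unit vector and $w\perp V$.

The space $V\cap v^\perp$ has dimension $r-1$ and is orthogonal to $u$. By Ky Fan's maximum principle, the $r-1$ largest eigenvalues of $PRP$ therefore sum to at least $\sum_{i\le r}\lambda_i(R)-v^TRv$. Moreover, $\operatorname{tr}PRP=\operatorname{tr}R-u^TRu$, and invariance of $V$ gives $u^TRu\ge\alpha^2v^TRv$. Hence
$$\operatorname{tail}_{r-1}(R')\le\operatorname{tail}_r(R)+v^TRv-u^TRu\le\operatorname{tail}_r(R)+\|R\|\,\|w\|^2.$$
If $\Pi$ is the orthogonal projector onto $V^\perp$, then $\|w\|^2=(R^{1/2}\Pi R^{1/2})_{jj}/R_{jj}$. Its expectation is $\operatorname{tail}_r(R)/\operatorname{tr}R$, which proves (3.1).

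For (3.2), average (2.4) and (2.3) with weights $R_{jj}/\operatorname{tr}R$. Columns of $R$ with zero diagonal vanish, so the middle term in (2.4) contributes $-2\operatorname{tr}(Z^TZR)/\operatorname{tr}R\le0$. ∎

The next two lemmas allow slightly more generality, for use in section 5. Call a process *admissible* if step $s$ selects $j$ with probability
$$p_j\ge h_s(R_s)_{jj},$$
where $h_s>0$ is determined by the past. Initially and after each step, the process may also set some rows and the corresponding columns to zero; this increases no eigenvalue. When the process stops, we freeze it and put $h_s=0$. Necessarily $h_s\operatorname{tr}R_s\le1$. For **randchol** we take $h_s=1/\operatorname{tr}R_s$.

We regard $h_s$ as the duration of step $s$, and define
$$\Gamma_s=\sum_{i<s}h_i\|R_i\|,\qquad T(x)=\sum_{s:\ \|R_s\|>x}h_s.$$

LEMMA 3.2. *Let $\eta,a>0$ and $1\le n\le m$, with $\lambda_{n+1}\le a$. Put $x=(1+\eta)a$ and $A=1+\ln(n(1+1/\eta))$. For every admissible process and every $t\ge0$,*
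$$\mathsf P\{xT(x)>(1+\eta)(A+t)\}\le e^{-t}.$$

*Proof.* Let $f(z)=(z-a)_+$ and $G=\operatorname{tr}f(R)$. Choose an orthonormal basis $v_i$ of $u^\perp$ consisting of eigenvectors of $PRP$. By convexity of $f$,
$$\operatorname{tr}f(R')=\sum_if(v_i^TRv_i)\le\sum_iv_i^Tf(R)v_i=G-\frac{(Rf(R))_{jj}}{R_{jj}}.$$
The subtracted term is nonnegative, and zeroing rows and columns cannot increase the left side. We have $zf(z)=af(z)+f(z)^2$, and at most $n$ eigenvalues of $R$ exceed $a$. The new value $G'$ thus satisfies
$$\mathsf EG'\le G-h\operatorname{tr}(Rf(R))\le G-h(aG+G^2/n).$$

The function $\psi(G)=G/(a+G/n)$ is increasing, concave, and bounded by $n$. It also satisfies $\psi'(G)(aG+G^2/n)=a\psi(G)$. Bounding $\psi$ by its tangent at $G$ gives
$$\mathsf E\psi(G')\le(1-ah)\psi(G).$$
Therefore $\psi(G_s)\exp(a\sum_{i<s}h_i)$ is a nonnegative supermartingale. With probability at least $1-e^{-t}$ it never exceeds $ne^t$.

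Suppose this event occurs and $T(x)>0$. Let $s$ be the last step performed with $\|R_s\|>x$. Then $G_s>\eta a$, so $\psi(G_s)\ge\eta/(1+\eta)$ and
$$a\sum_{i<s}h_i\le t+\ln(n(1+1/\eta)).$$
Also $ah_s\le h_s\operatorname{tr}R_s\le1$. Adding these bounds gives $aT(x)\le A+t$. ∎

LEMMA 3.3. *Let $0<\delta\le1/3$. Each of the following bounds holds with probability at least $1-\delta$.*

(a) *For* **randchol**, *if $\lambda_k>0$ and $\lambda_1/\lambda_k\le\kappa$, then $\Gamma_k\le(1+\ln\kappa)\,\ell(k,\delta)$.*

(b) *For an admissible process that performs steps only while $\|R_s\|>\epsilon$, where $0<\epsilon\le\lambda_1$, we have $\Gamma_m\le(1+\ln(\lambda_1/\epsilon))\,\ell(m,\delta)$.*

*Proof.* In case (a), put $n=k$ and $\omega=1+\ln\kappa$. In case (b), put $n=m$ and $\omega=1+\ln(\lambda_1/\epsilon)$. Let $b=\ln(n/\delta)\ge1$ and $\eta=1/b$, and take $A$ from Lemma 3.2.

In case (a), interlacing gives $\operatorname{tr}R_s\ge(k-s)\lambda_k$, so
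$$h_s\le\frac1{(k-s)\lambda_k},\qquad s<k.\tag{3.3}$$
Write $\|R_s\|=\int_0^{\lambda_1}\mathbf 1\{\|R_s\|>x\}\,dx$ and split the integral at $(1+\eta)\lambda_k$. This yields
$$\Gamma_k\le(1+\eta)H_k+\int_{(1+\eta)\lambda_k}^{\lambda_1}xT(x)\,\frac{dx}x,$$
where an empty range contributes zero and $H_k\le A$. In case (b), we have similarly
$$\Gamma_m=\epsilon T(\epsilon)+\int_\epsilon^{\lambda_1}xT(x)\,\frac{dx}x.$$

Set $\xi_x=(xT(x)/(1+\eta)-A)_+$. In both cases the sum is at most $\omega(1+\eta)(A+\bar\xi)$, where $\bar\xi$ is the integral of $\xi_x$ against a deterministic measure of mass at most 1. Lemma 3.2 applies to every $x$ that occurs and gives $\mathsf E(\xi_x-t)_+\le e^{-t}$ for $t\ge0$. By convexity the same holds for $\bar\xi$, and hence $\mathsf P\{\bar\xi>t+1\}\le e^{-t}$.

Taking $t=\ln(1/\delta)$, we finish by noting that
$$(1+\eta)(A+t+1)=(1+1/b)\bigl(2+b+\ln(1+b)\bigr)\le b+\ln(1+b)+6.\qquad∎$$

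We can now state the main upper bound. Its first inequality depends neither on $m$ nor on how small $\lambda_{k+1}/\lambda_k$ is.

THEOREM 3.4. *Suppose that $\lambda_k>0$, $\lambda_1/\lambda_k\le\kappa$, and $0<\delta\le1/3$. Define*
$$Q=\frac1\delta\Bigl[e^6\,\frac k\delta\Bigl(1+\ln\frac k\delta\Bigr)\Bigr]^{1+\ln\kappa}.$$
*After $k$ steps of* **randchol**, *each of the following holds with probability at least $1-2\delta$:*
$$\operatorname{tr}R_k\le Q\operatorname{tail}_k(M),\qquad \|W\|_F^2\le mQ,\qquad \lambda_k\operatorname{tr}M_{SS}^{-1}\le mH_kQ.$$

*Proof.* The quantity $\Gamma_{s+1}$ is known before step $s$ is taken. By Lemma 3.1 and $1+x\le e^x$, both
$$e^{-\Gamma_s}\operatorname{tail}_{k-s}(R_s)\quad\text{and}\quad e^{-\Gamma_s}\|Z_s\|_F^2$$
are supermartingales for $0\le s\le k$. Their initial values are $\operatorname{tail}_k(M)$ and $m$. Since $\Gamma_s$ is nondecreasing, (3.2) and (3.3) also give
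$$\mathsf E\bigl[e^{-\Gamma_k}\operatorname{tr}Y_k\bigr]\le\sum_{s<k}\mathsf E\bigl[e^{-\Gamma_s}h_s\|Z_s\|_F^2\bigr]\le\frac{mH_k}{\lambda_k}.\tag{3.4}$$
Apply Markov's inequality, with failure probability $\delta$, to each of these three quantities at $s=k$. By Lemma 3.3(a), $e^{\Gamma_k}\le\delta Q$ except with probability $\delta$. ∎

## 4. Lower bounds.

### 4.1. A family of matrices.

Our examples are built from
$$M_0=(D^{-1}+yy^T)^{-1},$$
where $D$ is positive diagonal of order $k+1$. We call its indices *variables* and divide them into $J$ classes. Classes $1,\dots,J-1$ have $K$ members each, and class $J$ has at least $K$. A variable $i$ in class $j$ has
$$D_{ii}=d_j,\qquad y_i^2=c_j/d_j,$$
where $d_1\ge\dots\ge d_J$ and $c_J=1$. We call $c_j>0$ its *weight*.

We may split every variable of class $j$ into $N_j$ copies. This gives $M=E^TM_0E$, where the column of $E$ belonging to a copy of $i$ is $N_j^{-1/2}e_i$. Because $EE^T=I$, the nonzero eigenvalues are unchanged. A variable is *dead* once one of its copies has been a pivot, and *live* otherwise.

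LEMMA 4.1. *Let $X$ be the set of dead variables and $C$ the total weight of the live ones.*

(a) *Copies of dead variables have zero residual diagonal. A copy of a live variable of class $j$ has residual diagonal*
$$\frac{d_j}{N_j}\Bigl(1-\frac{c_j}{1+C}\Bigr).\tag{4.1}$$

(b) *We have $\|M_{SS}^{-1}\|\ge\|y_X\|^2/(1+C)$.*

(c) *We have $\lambda_1/\lambda_k\le d_1/d_J$. If the variable that is live after $k$ steps belongs to class $J$, then*
$$\min\{\rho_k,\ \lambda_k\|M_{SS}^{-1}\|\}\ge\frac{(K-1)c_1d_J}{2d_1}.\tag{4.2}$$

*Proof.* Pivoting on a copy of $i$ turns $E^TRE$ into $E^TR'E$, where $R'$ comes from pivoting on $i$. On the live set $L$, the residual of $M_0$ is $(D_{LL}^{-1}+y_Ly_L^T)^{-1}$. The Sherman–Morrison formula gives (a).

Taking a Schur complement in $M_0^{-1}$, we find that
$$((M_0)_{XX})^{-1}=D_{XX}^{-1}+\frac{y_Xy_X^T}{1+C}.\tag{4.3}$$
The matrix $M_{SS}^{-1}$ is obtained by scaling these rows and columns by factors $N_j^{1/2}\ge1$. This proves (b).

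Since $D-M_0$ is positive semidefinite of rank one, $\lambda_1\le d_1$ and $\lambda_k\ge d_J$. Also $\lambda_{k+1}\le\|y\|^{-2}\le d_1/(Kc_1)$. If the survivor lies in class $J$, then $C=1$, $\operatorname{tr}R_k=d_J/2$, and $\|y_X\|^2\ge(K-1)c_1/d_1$. These facts and (b) give (c). ∎

It therefore suffices to make the classes die out in order. A small advantage per variable achieves this when the classes are large.

LEMMA 4.2. *Fix $j<J$, an integer $1\le B<K$, and $1\le\Lambda\le2$. Let $a$ and $b$ count the live variables in classes $j$ and $j+1$, and let $p$ and $p'$ be the conditional probabilities that the next pivot lies in these classes. Suppose that*
$$p/a\ge\Lambda p'/b\qquad\text{whenever }a\ge1\text{ and }b>B.\tag{4.4}$$
*Then $b$ reaches $B$ while $a\ge1$ with probability at most $K((B+3)/K)^\Lambda$.*

*Proof.* Put $\phi(b)=\prod_{b<i\le K}(1+\Lambda/i)$, with empty products equal to 1. Until $a=0$ or $b=B$, the expected change of $a\phi(b)$ is at most
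$$\phi(b)(-p+p'a\Lambda/b)\le0.$$
The initial value is $K$, so the probability in question is at most $K/\phi(B)$. Finally,
$$\ln\phi(B)\ge\sum_{i=B+1}^K\frac\Lambda{i+\Lambda}\ge\Lambda\ln\frac K{B+3}.\qquad∎$$

### 4.2. Sharpness of the exponent.

THEOREM 4.3. *For each $\theta\in(0,1)$ there are $\gamma>0$ and $k_0$ with the following property. If $k\ge k_0$ and $1\le\kappa\le\exp(k^\gamma)$, there is a positive semidefinite matrix of rank $k+1$ and order $O_\theta(k\kappa)$, with $\lambda_1/\lambda_k\le\kappa$, on which $k$ steps of any monotone rule give*
$$\min\{\rho_k,\ \lambda_k\|M_{SS}^{-1}\|\}\ge k^{(1-\theta)(1+\ln\kappa)}$$
*with probability at least $1-k^{-\gamma}$. For* **randchol**, *order $k+1$ suffices.*

*Proof.* Fix an integer $q\ge7/\theta$, and put $\gamma=1/(4q(q+2))$ and $\Lambda=1+1/q$. Define
$$J=1+\Bigl\lfloor\frac{q^2\ln\kappa}{q+2}\Bigr\rfloor,\quad K=\Bigl\lfloor\frac{k+1}J\Bigr\rfloor,\quad B=\lfloor K^{1/(q+2)}\rfloor,\quad g=\frac B{3q^2}.$$
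For $k$ large in terms of $q$, we have
$$J\le(q+1)k^\gamma,\qquad K\ge k^{1-2\gamma},\qquad \ln g\ge\frac{\ln K}{q+3}.$$
Choose
$$N_J=q^2,\quad N_j=\lceil\Lambda N_{j+1}\rceil,\quad d_j=N_j(1+q^{-2})^{J-j},\quad c_j=g^{J-j}.$$
Then $d_j/d_{j+1}\le(\Lambda+q^{-2})(1+q^{-2})\le\exp((q+2)/q^2)$. It follows that $d_1/d_J\le\kappa$ and $m\le(k+1)q^2\kappa$.

Suppose that class $j$ has a live variable and class $j+1$ has more than $B$. Then $c_j/(1+C)<g/B=1/(3q^2)$. Since $(1+q^{-2})(1-q^{-2}/3)>1$, formula (4.1) shows that every live copy in class $j$ has a larger diagonal element than every live copy in class $j+1$. Monotonicity gives $p/(aN_j)\ge p'/(bN_{j+1})$, which implies (4.4).

If the final survivor lies in a class $j<J$, the event of Lemma 4.2 has occurred for that $j$. The total probability of these events is at most
$$JK\Bigl(\frac{B+3}K\Bigr)^\Lambda\le16JK^{-1/(q(q+2))}\le16(q+1)k^{-2\gamma}\le k^{-\gamma}.$$
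Otherwise (4.2) applies, and the logarithm of its right side is at least
$$\begin{aligned}
\ln K+(J-1)\ln g-\ln(4\kappa)
&\ge\Bigl[1-\frac1{q+3}+\frac{q^2\ln\kappa}{(q+2)(q+3)}\Bigr]\ln K-\ln(4\kappa)\\
&\ge(1+\ln\kappa)\bigl[(1-6/q)\ln k-2\bigr].
\end{aligned}$$
This proves the bound for large $k$.

Under **randchol**, splitting does not change the law of the sequence of dead variables. We may therefore apply Lemma 4.1(c) to $M_0$ itself. ∎

COROLLARY 4.4. *For a given rule, let $\rho^*(k,\kappa)$ be the supremum of the median of $\rho_k$ over positive semidefinite matrices of all orders with $\lambda_{k+1}>0$ and $\lambda_1/\lambda_k\le\kappa$. Let $k\to\infty$ with $\kappa\ge1$ and $1+\ln\kappa=k^{o(1)}$. Then, for* **randchol**,
$$\frac{\ln\rho^*(k,\kappa)}{(1+\ln\kappa)\ln k}\longrightarrow1.$$
*For every monotone rule, the lower limit of this quotient is at least 1.*

*Proof.* Use Theorem 3.4 with $\delta=1/5$ and Theorem 4.3 with arbitrarily small $\theta$. ∎

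### 4.3. Unrestricted spectra.

Without a bound on $\kappa$, nearly exponential errors can occur in almost every run.

THEOREM 4.5. *For all large $k$ there is a positive definite matrix of order $k+1$ on which $k$ steps of* **randchol** *give, with probability at least $1-2/k$,*
$$\min\{\rho_k,\ \lambda_k\|M_{SS}^{-1}\|\}\ge2^{k/(8\ln k)}.$$

*Proof.* Take $K=\lceil7\ln(k+1)\rceil$, $J=\lfloor(k+1)/K\rfloor$, and $F=(k+1)^3$. Put $N_j=1$, $d_j=F^{J-j}$, and $c_j=(2F)^{J-j}$. Fix $j<J$, and consider only steps that hit class $j$ or $j+1$ while their live counts $a,b$ are both positive.

The diagonal elements in class $j+1$ sum to at most $bd_{j+1}$. If $a\ge2$, those in class $j$ sum to at least $d_j$, by (4.1). The step then hits class $j+1$ with conditional probability at most $(k+1)^{-2}$.

If $a=1$, the remaining element of class $j$ has diagonal at least
$$d_j\,\frac{bc_{j+1}}{c_j+bc_{j+1}}=\frac{d_jb}{2F+b}\ge\frac{bd_{j+1}}3.$$
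The conditional probability of hitting class $j+1$ is then at most $3/4$.

Class $j+1$ thus dies out before class $j$ with probability at most $K(k+1)^{-2}+(3/4)^K\le(K+1)(k+1)^{-2}$. Summing over $j$ gives at most $2/k$. Outside these events the survivor lies in class $J$, and (4.2) gives the lower bound $(K-1)2^{J-2}\ge2^{k/(8\ln k)}$. ∎

## 5. Application to pivot skipping.

We now assume that $\max_iM_{ii}=1$ and $0<\epsilon<1$. We compare two procedures:

- **randchol**, stopped as soon as no residual diagonal element exceeds $\epsilon$;
- **modchol** with threshold $\epsilon$, applied in a uniformly random order.

In the second procedure, an index that has been skipped never becomes acceptable again, and the unexamined indices remain in random order. Each accepted pivot is therefore uniform on $U_s=\{j:(R_s)_{jj}>\epsilon\}$. For both procedures, $\tau^2=\|M_{SS}^{-1}\|$ refers to the final set $S$.

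### 5.1. Bounds valid for every matrix.

THEOREM 5.1. *Let $0<\delta\le1/3$ and $\omega=1+\ln(\lambda_1/\epsilon)\le1+\ln(m/\epsilon)$. Each of the following holds with probability at least $1-2\delta$:*
$$\epsilon\tau^2\le\frac{m^2}\delta\exp\bigl(\omega\,\ell(m,\delta)\bigr)\quad\text{for }\mathbf{randchol},\tag{5.1}$$
$$\epsilon\tau^2\le\frac{m^2}\delta\exp\Bigl(\frac{3\omega}\epsilon\,\ell(m,\delta)\Bigr)\quad\text{for }\mathbf{modchol}\text{ in random order}.\tag{5.2}$$

*Proof.* For **randchol** there are at most $m$ steps, each with $h_s\le1/\epsilon$. The argument for (3.4) gives $\mathsf E[e^{-\Gamma_m}\operatorname{tr}Y_m]\le m^2/\epsilon$. Markov's inequality and Lemma 3.3(b) yield (5.1).

For **modchol**, set to zero the rows and columns of $R_s$, and the columns of $Z_s$, that lie outside $U_s$. This affects neither later pivots nor $Y$. The process is admissible with $h_s=1/|U_s|$, because all diagonal elements are at most 1.

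Let $\Delta$ be diagonal, with entries $1/R_{jj}$ on $U_s$ and zero elsewhere, so that $\|\Delta\|\le1/\epsilon$. Averaging (2.4), and using $|\operatorname{tr}(Z^TZR\Delta)|\le\|Z\|_F^2\|R\|/\epsilon$, gives
$$\mathsf E\|Z'\|_F^2\le(1+3h\|R\|/\epsilon)\|Z\|_F^2.$$
Thus $e^{-3\Gamma_s/\epsilon}\|Z_s\|_F^2$ is a supermartingale. By (2.3), each increment of $\operatorname{tr}Y$ is at most $\|Z_s\|_F^2/\epsilon$. Hence $\mathsf E[e^{-3\Gamma_m/\epsilon}\operatorname{tr}Y_m]\le m^2/\epsilon$, and (5.2) follows in the same way. ∎

### 5.2. Limits of randomization.

THEOREM 5.2. *For each of the following statements there are positive semidefinite matrices of every large order $m$, with largest diagonal element 1, for which it holds with probability tending to one.*

(a) *For $0<\epsilon\le1/2$, both procedures give $\tau^2\ge\exp((\ln m)^2/12)$.*

(b) *For $0<\epsilon\le m^{-6}$,* **modchol** *in random order gives $\tau^2\ge\exp(m^{1/4}/2)$.*

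*Proof.* In each construction we pad with zeros to order $m$ and finally divide by the largest diagonal element $\beta$.

(a) Use the family of section 4.1 with $J=\lfloor\log_{16}m\rfloor$ classes, all of size $K=8^J$. Put $B=2^J$, $g=B/9$, $N_j=d_j=2^{J-j}$, and $c_j=g^{J-j}$.

By (4.1), all diagonal elements are at most 1. Those of live copies in class $j$ exceed $8/9$ while class $j+1$ has more than $B$ live variables. In particular, $8/9<\beta\le1$. Neither procedure stops in such a state, and both satisfy (4.4) with $\Lambda=16/9$.

The events of Lemma 4.2 have total probability $O(J\,8^J4^{-16J/9})=o(1)$. If none occurs, classes $1,\dots,J-1$ are dead at termination, so $C\le K$. Lemma 4.1(b) then gives
$$\tau^2\ge\beta\,\frac K{K+1}(g/2)^{J-1}=\exp\Bigl(\frac{(1-o(1))(\ln m)^2}{16\ln2}\Bigr),$$
and $16\ln2<12$.

(b) We construct $M$ as a Gaussian covariance matrix, so that pivots are conditional variances. Let $J=\lfloor(m/3)^{1/4}\rfloor$, $N=J^3$, and $\sigma=J^{-5}$. Let $(X_1,\dots,X_{J+1})$ be centered Gaussian with covariance $(I+yy^T)^{-1}$, where $y_i^2=2^{J+1-i}$.

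For $i\le J$, form $V_i\in\mathsf R^N$ from $X_i$ followed by $N-1$ new independent standard normal variables. Block $i$ of $M$ corresponds to $n_i=2N+(J-i)J^2$ linear forms $g^TV_i$. Their coefficient vectors $g$ are drawn independently from the standard normal distribution and are then held fixed.

Generate the order by independent uniform arrival times in $[0,1]$. The numbers $N/n_i$ increase with gaps at least $1/(9J)$. By Hoeffding's inequality, the $N$th arrival in block $i$ is within $1/(20J)$ of $N/n_i$, except with probability $2e^{-J/100}$. So, with probability $1-o(1)$, the blocks receive their $N$th arrivals in the order $1,\dots,J$.

The following also hold with probability $1-o(1)$.

- In each block, each of the first $N$ coefficient vectors to arrive is at distance at least $\sigma$ from the span of its predecessors. The failure probability is at most $JN\sigma$.
- In each block, $e_1$ is at distance at least $\sigma$ from the span of the first $N-1$ coefficient vectors. The failure probability is at most $J\sqrt N\sigma$.
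- Every coefficient vector has $\|g\|^2\le2N$ and $\|g\|^2-g_1^2\ge1$. Consequently $1\le\beta\le2N$.

Consider one of the first $N$ arrivals in block $i$, and condition first on the forms already accepted in the other blocks. Let $F_l$ be the span of their coefficient vectors in block $l\ne i$. A standard Gaussian restricted to $F_l^\perp$ has first-coordinate variance $D_l=\operatorname{dist}(e_1,F_l)^2$. Put $D_i=D_{J+1}=1$. After omitting variables with $D_l=0$, the conditional covariance of $X$ is $(D^{-1}+yy^T)^{-1}$.

The order of the $N$th arrivals ensures that $D_{i+1}\ge\sigma^2$. The conditional variance of $X_i$ is therefore
$$1-\frac{y_i^2}{1+\sum_lD_ly_l^2}\ge\frac{\sigma^2/2}{1+\sigma^2/2}\ge\frac{\sigma^2}3.$$
Thus $V_i$ has conditional covariance at least $(\sigma^2/3)I$. Conditioning also on the earlier forms in block $i$ leaves a pivot of at least $\sigma^4/3$. After division by $\beta$, this is at least $J^{-23}/6>m^{-6}$.

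It follows that the first $N$ arrivals of every block are accepted. All later ones have zero pivot. Before scaling, $M_{SS}=G\Sigma G^T$, where $\Sigma$ is the covariance of $(V_1,\dots,V_J)$ and $G$ is invertible and block diagonal with $\|G\|^2\le2N^2$. By (4.3), $\|\Sigma^{-1}\|\ge2^{J-1}$. Hence, for large $m$,
$$\tau^2\ge\frac{2^{J-1}}{2N^2}\ge\exp(m^{1/4}/2).$$
By averaging, some fixed choice of coefficient vectors has this property with probability $1-o(1)$ over the order alone. ∎

### 5.3. Comments and observations.

Theorem 5.2(a) shows that neither randomization makes the polynomial estimate of [13] valid for all matrices. Random thresholds do supply the quasi-polynomial substitute (5.1), whose exponent has the right order when $m^{-O(1)}\le\epsilon\le1/2$. At $\epsilon=m^{-6}$ the two procedures differ greatly: the typical value of $\ln\tau$ is $O((\ln m)^2)$ with random thresholds, but can be $\Omega(m^{1/4})$ with a fixed one.

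Theorem 4.3 identifies an obstacle common to all monotone rules. A method that makes no exchanges and has a polynomial rank-revealing guarantee on all matrices must sometimes favor a smaller pivot over a larger one.

Our results concern exact arithmetic, and a random order need not preserve sparsity, so they do not by themselves justify a sparse interior-point implementation. We also do not claim that the power $1/4$ in Theorem 5.2(b), or the dependence on $\epsilon$ in (5.2), is optimal.
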